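# Arm Selection via Group Testing: The Capacity of Separable Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many black-box evaluations are needed to select the best $K$ of $m$ arms when the reward lies in $[0,M]$ and is separable with margin $C$. Existing group-testing oracles use $O((M/C)^2\log m)$ random tests. Evaluations are noiseless and real-valued, so one might expect an adaptive oracle to need far fewer. We show that it does not, and we find the exact constant. Let $R=\lfloor M/C\rfloor=m^{o(1)}$. For $K=1$, the number of tests has a sharp threshold at
$$\frac{\ln m}{-\ln\cos\frac{\pi}{R+2}}\,.$$
For general $K$, the threshold is $\frac{2}{\pi^2}(R-K)^2\ln m$ whenever $R-K\gg\sqrt K$. It is attained by a Bernoulli test matrix, a uniform quantizer and a linear decoder, provided that the quantization levels are scored by the logarithm of a ratio of sines. Below the threshold, every adaptive oracle fails with probability tending to one on some reward. The converse constructs a single separable function that acts as fresh worst-case noise against adaptive queries. For Bernoulli test matrices, the threshold is the same for monotone rewards.

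## 1 Introduction

In a combinatorial multi-armed bandit, a learner repeatedly plays a subset of $m$ base arms, called a *super-arm*. Algorithms such as combinatorial Thompson sampling [3] form a parameter estimate in each round and ask an oracle for the best super-arm under that estimate. When the reward is a black box, the cost of this step is the number of reward evaluations.

**Group-testing oracles.** Mukherjee, Ubaru, Murugesan, Shanmugam and Tajer [1] implement the oracle by group testing (GT), adapting a feature-selection method of Zhou et al. [2]. Their oracle evaluates random sets, quantizes the outcomes, and grades each arm by the total score of the tests containing it. The underlying property is *$C$-separability*: exchanging a sub-optimal arm for an optimal one raises the reward by at least $C$. For such a reward with values in $[0,M]$, the Hoeffding argument used in [1] shows that $32(M/C)^2\ln(K(m-K)/\delta)$ tests give error at most $\delta$. That argument uses only boundedness and separability.

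**Averaging versus adaptivity.** The quadratic factor is the familiar cost of averaging out noise, but this problem has no noise. The fluctuation comes from the other arms in a test, and the oracle chooses those arms. It could compare overlapping sets, climb to a region where the reward is flat, or exploit the digits discarded by the quantizer. We therefore ask: *how much information about the optimal arms can one evaluation of a separable reward be guaranteed to provide, and how much of it does the GT oracle lose?*

**Contributions.** For one optimal arm, the answer is $-\ln\cos\frac{\pi}{R+2}$ nats, and a GT oracle with the right scores loses none of it.

- We give an explicit scoring rule that attains this rate on every separable reward, and a variant that attains the sharp constant for general $K$ when $R-K\gg\sqrt K$ (Theorem 1). The inequality $R\ge K$ holds automatically.
- We prove a matching strong converse for all adaptive randomized oracles (Theorem 2).
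- We show that the converse persists for monotone rewards if the tests come from a Bernoulli matrix, as in [1], or are adaptive but of one prescribed size (Theorem 3).

**Related works.** The closest studies are [1, 2], which give sufficient numbers of tests. We know of no earlier sharp threshold for separable rewards. Capacity results in GT, surveyed in [4], generally assume that an outcome depends on the pool only through its defective items and fresh noise. The generalized and noisy quantitative models of [5, 7] are of this kind. Adversarial perturbations of non-adaptive quantitative tests are studied in [6]. In our setting, the outcome is a fixed unknown function of the entire pool, and its values on neighboring pools constrain one another.

Our constant is the capacity of a binary-input channel with least favorable bounded noise. The analogous problem under a power constraint is solved in [9]. The bounded version arises in smart-meter privacy [8], where binary noise is treated explicitly and larger alphabets numerically. The sine profile is familiar from minimum Fisher information on an interval [10] and from codes with bounded running sum [11]. Our contribution is to show that this channel governs the noiseless selection problem in both directions. The proofs borrow item-by-item decoding (see [14]), Gallager's tilting [12], Wolfowitz's strong-converse argument [13], hashing by a random projection [15], and lazy sampling as in generic-group lower bounds [16].

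## 2 Separable Rewards

**Setting.** We consider one call to the oracle. The parameter $\boldsymbol\theta$ is fixed, and we write $f(S):=r(S;\boldsymbol\theta)$ for the reward of $S\subseteq[m]$. A *test* returns $f(S)$ exactly. An oracle may randomize and may choose each test using all earlier outcomes. It knows $m$, $K\le m/2$, $M$ and $C$.

**Assumptions.** We use the bounded-reward and $C$-separability conditions of [1].

**Assumption 1 (Bounded reward).** $f(S)\in[0,M]$ for every $S\subseteq[m]$.

**Assumption 2 ($C$-separable reward).** There is a set $S^\star$ of $K$ arms such that, for all $s\in S^\star$, $\tilde s\notin S^\star$ and $S\subseteq[m]\setminus\{s,\tilde s\}$,
$$f(S\cup\{s\})-f(S\cup\{\tilde s\})\ge C>0 .$$

The set $S^\star$ is then the unique best super-arm of size $K$. Let $\ell^\star(\delta)$ be the least number of tests with which some oracle finds $S^\star$ with probability at least $1-\delta$ on every reward satisfying Assumptions 1–2. Monotonicity, which is also assumed in [1], is treated in Theorem 3.

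**Quantization.** Define
$$R:=\lfloor M/C\rfloor,\qquad D:=R-K,\qquad y(S):=\lfloor f(S)/C\rfloor .$$
The function $y$ takes values in $\{0,\dots,R\}$ and is $1$-separable. Conversely, $Cy$ satisfies Assumptions 1–2 for any such $y$. Hence quantizing at step $C$ costs nothing in the worst case, and we work with $y$.

We call $(S,S')$ a *swap pair* if $S'$ is obtained from $S$ by replacing a sub-optimal arm with an optimal arm outside $S$. If $K\le|S|\le m-K$, a sequence of swaps can remove all optimal arms from $S$, and another can insert all the missing ones. Therefore
$$0\le y(S)-|S\cap S^\star|\le D . \tag{1}$$
In particular, $K\le R$.

## 3 Algorithm: GT + Sine Scores

### 3.1 Scoring Rule

For an integer $n\ge1$, define
$$\alpha_n:=\frac{\pi}{n+2},\qquad \kappa_n:=-\ln\cos\alpha_n,\qquad \psi(y):=\sin\big((y+1)\alpha_n\big).$$
We have $\alpha_n^2/2\le\kappa_n\le\ln2$, and $\kappa_n\sim\pi^2/(2n^2)$ as $n\to\infty$. Furthermore, $\psi(-1)=\psi(n+1)=0$, $\psi(n-y)=\psi(y)$, and
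$$\psi(y-1)+\psi(y+1)=2\cos(\alpha_n)\,\psi(y). \tag{2}$$
The score of level $y\in\{0,\dots,n\}$ is
$$\rho_n(y):=\ln\frac{\psi(y-1)}{\psi(y+1)}=\ln\frac{\sin(y\alpha_n)}{\sin((y+2)\alpha_n)} .$$
The two extreme scores are $\mp\infty$. When running $\ell$ tests, we replace them by $\mp2\ell$.

### 3.2 Arm Selection

> **Algorithm 1.**
> 1. Draw $\mathbf A\in\{0,1\}^{\ell\times m}$ with independent $\mathsf{Bern}(1/2)$ entries. Row $j$ specifies the test $A_j$.
> 2. Evaluate and quantize each test: $y_j=\lfloor f(A_j)/C\rfloor$.
> 3. Form the score vector $\boldsymbol\rho=(\rho_R(y_1),\dots,\rho_R(y_\ell))$.
> 4. Compute the grades $\boldsymbol\phi=\mathbf A^\top\boldsymbol\rho$ and return the $K$ arms with the largest grades.

Apart from the choice of quantization step, only step 3 differs from the oracle of [1].

**Clipped variant.** For large $K$, a test contains about $K/2$ optimal arms. By (1), its outcome then lies in a window of width about $D$. To use this when $D\ge1$, set $h:=\lceil K^{1/8}D^{3/4}\rceil$ and $n:=D+4h$. The clipped variant replaces $y_j$ by the point of $[h,n-h]$ nearest to $y_j-\lfloor K/2\rfloor+2h$, and scores it with $\rho_n$.

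## 4 Main Results: Achievability and Converse

**Achievability.** The scores are designed so that raising the outcome by one level is equally informative at every level.

**Lemma 1.** *The function $\rho_n$ is increasing. For $0\le y<y'\le n$, we have $\rho_n(y)\le\ln3$, $\rho_n(y')\ge-\ln3$, and*
$$\tfrac12\sqrt{\big(1+e^{\rho_n(y)}\big)\big(1+e^{-\rho_n(y')}\big)}\le\cos\alpha_n .$$

*Proof.* Since $\ln\sin$ is strictly concave on $(0,\pi)$, the function $\rho_n$ is increasing. The first two bounds follow from $e^{\rho_n(n-1)}=e^{-\rho_n(1)}=\sin(3\alpha_n)/\sin\alpha_n\le3$. For the last bound, it suffices to take $y'=y+1$. By (2), the two factors are then $2\cos(\alpha_n)\psi(y)/\psi(y+1)$ and $2\cos(\alpha_n)\psi(y+1)/\psi(y)$. ∎

Next, we convert this inequality into an error bound. For any finite score $\rho(S)$ assigned to test sets, and any swap pair, define
$$\Omega(S,S'):=\tfrac12\sqrt{\big(1+e^{\rho(S)}\big)\big(1+e^{-\rho(S')}\big)} .$$
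We use two ways of drawing a swap pair that replaces $\tilde s$ by $s$.

- **(a)** Both arms are fixed, and $S$ is uniform among the sets that contain $\tilde s$ and omit $s$.
- **(b)** Only $s$ is fixed. The set $S$ is uniform among the sets that omit $s$ and contain a sub-optimal arm, and $\tilde s$ is uniform in $S\setminus S^\star$.

**Lemma 2.** *Let $0<\kappa\le\ln2$. Suppose that $\rho(S)\le\ln3$ and $\rho(S')\ge-\ln3$ for all swap pairs, and that $\mathbb E[\Omega]\le e^{-\kappa}$ under every law (a) and (b). With $\ell$ uniform random tests and the decoder in step 4, the error probability satisfies*
$$P_e\le K(m-K)\Big(\frac{1+e^{-\kappa}}2\Big)^{\ell} \tag{3}$$
*and, for every $\varepsilon\in(0,1/6)$,*
$$P_e\le m\,e^{-(1-6\varepsilon)\kappa\ell}+K\Big(e^{-\varepsilon^2\kappa\ell}+\frac{2\ell}{\sqrt{m-K}}+\frac{e^{-\kappa\ell/3}}{\varepsilon^2\kappa^2}\Big). \tag{4}$$

The proof is in Appendix A. The pairwise bound (3) loses a factor of about two in the number of tests. Bound (4) recovers it, even though sub-optimal arms may influence the outcomes.

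**Theorem 1 (Achievability).** *Under Assumptions 1–2, the following hold. In (ii) and (iii), $\eta>0$ is fixed and $m\to\infty$.*

*(i) Algorithm 1 errs with probability at most $K(m-K)\cos^{2\ell}(\alpha_R/2)$. This is at most $\delta$ when*
$$\ell\ge\frac4{\pi^2}(R+2)^2\ln\frac{K(m-K)}\delta .$$

*(ii) If $R=m^{o(1)}$, Algorithm 1 has error $o(1)$ with $\ell=\lceil(1+\eta)\ln m/\kappa_R\rceil$.*

*(iii) If $R=m^{o(1)}$ and $D/\sqrt K\to\infty$, the clipped variant has error $o(1)$ with $\ell=\lceil(1+\eta)\frac2{\pi^2}D^2\ln m\rceil$.*

The proof is in Appendix B. With $\delta=t^{-2}$, part (i) provides the per-round reliability sought in [1], in every round $t$ whose sampled reward is $C$-separable.

**Converse.** Let $\Psi:=\sum_{y=0}^n\psi(y)^2$, and define
$$\nu_n(z):=\frac{\psi(z)\psi(z+1)}{\Psi\cos\alpha_n},\qquad z\in\{0,\dots,n-1\}.$$
Multiplying (2) by $\psi(y)$ and summing shows that $\nu_n$ is a probability distribution. The score $\rho_n$ is the log-likelihood ratio of the channel that adds $\nu_n$-noise to a bit. The next lemma is a list-decoding converse for that channel with feedback. It is proved in Appendix C.

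**Lemma 3.** *Let $s$ be uniform on $N$ values. For $j\le\ell$, let $Y_j=X_j+Z_j$, where $X_j\in\{0,1\}$ is a function of $(s,Y_1,\dots,Y_{j-1})$ and $Z_j\sim\nu_n$ is independent of these variables. Let $\mathcal L$ be a list of at most $J$ values determined by $Y_1,\dots,Y_\ell$. Then, for every $\tau>0$,*
$$\mathbb P(s\in\mathcal L)\le\frac{3\kappa_n\ell}{\tau^2}+\frac JN\,e^{\kappa_n\ell+\tau}.$$

**Theorem 2 (Adaptive converse).** *Fix $a\in[0,1/24)$ and $\eta>0$, and let $m\to\infty$ with $R\le m^{a+o(1)}$. For every adaptive randomized oracle that uses*
$$\ell\le(1-24a-\eta)\,\frac{\ln m}{\kappa_{D+1}}$$
*tests, there is a reward satisfying Assumptions 1–2 on which it succeeds with probability $o(1)$.*

*Proof overview.* Adding independent noise to each set would destroy separability. Instead, we map $S$ to the position $|S\cap V|$, where $V$ is a hidden random set. We cut the line into long random cells, give each cell an independent noise value, and smooth the jumps. The resulting reward is separable on all of $2^{[m]}$.

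The oracle can return to a cell, and it can locate cell boundaries. We show, however, that each test uncovers at most one new cell, and that tests sharing a cell differ in few arms. We put all such arms on a list. Unless the hidden arm is on this list, the interaction can be simulated by $\ell$ uses of the channel in Lemma 3. Appendix D gives the details. ∎

Theorems 1 and 2 together answer our question.

**Corollary 1 (Capacity).** *Fix $\delta\in(0,1)$, and let $m\to\infty$ with $R=m^{o(1)}$. Then*
$$(1-o(1))\frac{\ln m}{\kappa_{R-K+1}}\le\ell^\star(\delta)\le(1+o(1))\frac{\ln m}{\kappa_R}.$$
*For $K=1$, this gives*
$$\ell^\star(\delta)\sim\frac{\ln m}{-\ln\cos\frac\pi{R+2}} .$$
*For any $K$ with $(R-K)/\sqrt K\to\infty$,*
$$\ell^\star(\delta)\sim\frac2{\pi^2}(R-K)^2\ln m .$$

For example, with $K=1$, a reward with two levels requires $\log_2m$ tests to first order, and one with three levels requires $2\log_2m$. Table 1 lists further values. As $M/C$ grows, the improvement over the Hoeffding bound tends to $16\pi^2\approx158$.

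**Table 1.** Coefficient of $\ln m$ in the number of tests, for $K=1$.

| $M/C$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Hoeffding bound | 32 | 128 | 288 | 800 | 3200 |
| Error bound of Theorem 1(i), valid for all $m$ | 3.5 | 6.3 | 10.0 | 19.7 | 58.2 |
| Sharp threshold $1/\kappa_R$ | 1.4 | 2.9 | 4.7 | 9.6 | 28.8 |

**Monotone rewards.** Finally, we restore the monotonicity assumption of [1].

**Theorem 3.** *Let $R=m^{o(1)}$ and $\ell\le(1-\eta)\ln m/\kappa_{D+1}$ for a fixed $\eta>0$. The reward in Theorem 2 can be taken monotone in either of the following cases.*

*(i) The oracle is adaptive, and all its tests have one prescribed size.*

*(ii) The test matrix has independent $\mathsf{Bern}(p)$ entries for a fixed $p\in(0,1)$, and the decoder is arbitrary.*

The proof is in Appendix E. In the two sharp regimes of Corollary 1, no fixed density, quantizer or decoder for the oracle of [1] therefore improves on ours, even on monotone rewards.

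Some restriction on the tests is necessary in Theorem 3. If $y$ is monotone, the sequence $y(\{1,\dots,i\})$ has at most $R$ jumps, and each optimal arm either causes a jump or is among the last $K$ arms. Binary search followed by singleton tests then finds $S^\star$ with $O(R\log m)$ tests.

### Conclusions

We determined the sharp number of evaluations needed to select a super-arm from a bounded separable reward, for $K=1$ and for $R-K\gg\sqrt K$. In these regimes, adaptivity and unlimited precision give no first-order gain over one batch of quantized Bernoulli tests. The exact constant remains open when $K\ge2$ and $R-K=O(\sqrt K)$, a range that includes adaptive coin weighing at $R=K$. It is also open when $R$ grows polynomially in $m$. Our results concern a single oracle call and do not address reusing evaluations across bandit rounds.

## Appendix A. Proof of Lemma 2

For a swap pair, write $x=e^{\rho(S)}$ and $x'=e^{-\rho(S')}$. Both lie in $[0,3]$.

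**Pairwise comparison.** Fix $s\in S^\star$ and $\tilde s\notin S^\star$. A test containing both arms or neither contributes nothing to $\phi_s-\phi_{\tilde s}$. By Cauchy–Schwarz, $\sqrt x+\sqrt{x'}\le2\Omega$. Using law (a),
$$\mathbb P(\phi_s\le\phi_{\tilde s})\le\mathbb E\,e^{-(\phi_s-\phi_{\tilde s})/2}=\Big(\frac12+\frac14\,\mathbb E\big[\sqrt x+\sqrt{x'}\big]\Big)^\ell\le\Big(\frac{1+e^{-\kappa}}2\Big)^\ell. \tag{5}$$
A union bound gives (3). The right side of (5) is also at most $e^{-\kappa\ell/3}$. Indeed, $\ln\frac{1+e^{-\kappa}}2$ is convex in $\kappa$, and it is at most $-\kappa/3$ at $\kappa=0$ and at $\kappa=\ln2$.

**A scalar inequality.** Let $\sigma:=1/(1+4\varepsilon)$. We claim that, for $x\in[0,3]$,
$$\Big(\frac{1+x^\sigma}2\Big)^{\varepsilon}\le1+\sigma\varepsilon z,\qquad z:=\ln\frac{1+x}2 . \tag{6}$$
Put $d:=(x-1)/(x+1)\in[-1,1/2]$. Then $z=-\ln(1-d)$, so $|z|\le(2\ln2)|d|$ and $z^2\le2d^2$. The coefficients $\binom\sigma{2k}$ are negative for $k\ge1$. Hence
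$$\frac{1+x^\sigma}2=e^{\sigma z}\,\frac{(1+d)^\sigma+(1-d)^\sigma}2\le e^{\sigma z}\Big(1-\frac{\sigma(1-\sigma)d^2}2\Big)\le e^{\sigma z-\sigma(1-\sigma)z^2/4}.$$
Since $1-\sigma=4\sigma\varepsilon$, the left side of (6) is at most $e^{v-v^2}$ with $v=\sigma\varepsilon z$. As $|v|\le1/2$, this is at most $1+v$.

**Normalized grades.** Define
$$G_i:=\prod_{j=1}^\ell\Big(1+(2A_{j,i}-1)\tanh\frac{\sigma\rho(A_j)}2\Big).$$
The $j$th factor is $2/(1+e^{-\sigma\rho(A_j)})$ if $i\in A_j$, and $2/(1+e^{\sigma\rho(A_j)})$ otherwise. Thus $\ln G_i-\sigma\phi_i$ does not depend on $i$, and $G$ ranks the arms in the same way as $\phi$. Set $\tau:=(1-5\varepsilon)\kappa\ell$.

**Optimal arms.** Fix $s\in S^\star$, and let $N:=m-K$. Consider a modified test that draws $(S,S')$ from law (b) and uses each set with probability $1/2$.

The sub-optimal parts of $S$ and $S'$ are uniform given their sizes. These sizes are $U$ and $U-1$, where $U$ is $\mathsf{Bin}(N,1/2)$ conditioned to be positive. Shifting a binomial by one changes it in total variation by its largest point mass, which is at most $N^{-1/2}$. The modified test is therefore within $2^{-N}+N^{-1/2}\le2N^{-1/2}$ of a uniform test.

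For a modified test, (6) and Jensen's inequality bound the $(-\varepsilon)$th moment of a factor of $G_s$ by
$$\frac12\,\mathbb E\Big[\Big(\frac{1+x^\sigma}2\Big)^\varepsilon+\Big(\frac{1+(x')^\sigma}2\Big)^\varepsilon\Big]\le1+\sigma\varepsilon\,\mathbb E[\ln\Omega]\le e^{-\sigma\varepsilon\kappa}.$$
Apply Markov's inequality to $\ell$ independent modified tests, use $\sigma\ge1-4\varepsilon$, and return to uniform tests. This gives
$$\mathbb P(\ln G_s\le\tau)\le e^{-\varepsilon^2\kappa\ell}+\frac{2\ell}{\sqrt{m-K}}. \tag{7}$$

**Sub-optimal arms.** Let $b_i:=\mathbb E[(2A_{1,i}-1)\tanh(\sigma\rho(A_1)/2)]$, so that $\mathbb E[G_i]=(1+b_i)^\ell$. If $b_i\le\varepsilon\kappa$, Markov's inequality gives
$$\mathbb P(\ln G_i\ge\tau)\le e^{-(1-6\varepsilon)\kappa\ell}. \tag{8}$$
The variables $2A_{1,i}-1$ are orthonormal, so Bessel's inequality gives $\sum_ib_i^2\le1$. Hence at most $(\varepsilon\kappa)^{-2}$ sub-optimal arms have $b_i>\varepsilon\kappa$. We compare each of these with each optimal arm using (5). A union bound over these comparisons and the events in (7) and (8) proves (4). ∎

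## Appendix B. Proof of Theorem 1

**Parts (i) and (ii).** Replace the extreme scores by $\mp\Lambda$. By Lemma 1, the difference of two grades is an integer multiple of $\Lambda$ plus a term of absolute value at most $\ell\ln3$. The ranking is therefore the same for every $\Lambda\ge2\ell$.

For any $0<\kappa<\kappa_R$, Lemma 1 gives the hypotheses of Lemma 2 once $\Lambda$ is large. Letting $\kappa\uparrow\kappa_R$, we obtain (3) and (4) with $\kappa=\kappa_R$.

Part (i) follows from (3), since $(1+\cos\alpha)/2=\cos^2(\alpha/2)\le e^{-\alpha^2/4}$ for $\alpha=\alpha_R$. For part (ii), fix $\varepsilon$ with $(1-6\varepsilon)(1+\eta)>1$. The quantities $K$, $\ell$ and $1/\kappa_R$ are $m^{o(1)}$, so every term of (4) vanishes.

**Part (iii).** The hypothesis gives $h\to\infty$, $h=o(D)$ and $K/h^4=o(D^{-2})$. On $[h,n-h]$,
$$|\rho_n|\le\ln\frac{\sin((h+2)\alpha_n)}{\sin(h\alpha_n)}\le\ln\Big(1+\frac2h\Big).$$
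Clipping preserves weak order. Hence every swap pair satisfies $\Omega\le\cosh(\rho(S)/2)\le1+h^{-2}$. If neither outcome is clipped, Lemma 1 gives $\Omega\le\cos\alpha_n$.

By (1), a set $S$ is not clipped if $K\le|S|\le m-K$ and $|S\cap S^\star|$ is within $h$ of $\lfloor K/2\rfloor$. Under laws (a) and (b), the number of optimal arms other than $s$ in the pair is $\mathsf{Bin}(K-1,1/2)$. Chebyshev's inequality thus bounds the probability of clipping by $O(K/h^2+1/m)=O(K/h^2)$. Since $1-\cos\alpha_n=O(h^{-2})$,
$$\mathbb E[\Omega]\le\cos\alpha_n+O(K/h^4)=1-(1+o(1))\frac{\pi^2}{2D^2}.$$
Lemma 2 applies with $\kappa\sim\pi^2/(2D^2)$, and we conclude as in part (ii). ∎

## Appendix C. Proof of Lemma 3

Let $\omega(y):=\psi(y)^2/\Psi$, which is a distribution on $\{0,\dots,n\}$. Let $\xi(z):=\ln(\psi(z+1)/\psi(z))$. For $x\in\{0,1\}$,
$$\frac{\nu_n(z)}{\omega(z+x)}=\exp\big(\kappa_n+(1-2x)\xi(z)\big).$$
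Hence, given $s$, the observed sequence has probability
$$\omega^{\otimes\ell}(Y)\,e^{\kappa_n\ell+\Xi},\qquad \Xi:=\sum_{j=1}^\ell(1-2X_j)\,\xi(Z_j).$$
The reflection $z\mapsto n-1-z$ preserves $\nu_n$ and negates $\xi$. Thus $\Xi$ is a sum of martingale differences. Using $pq\ln^2(p/q)\le(p-q)^2$ for $p,q>0$,
$$\mathbb E[\xi(Z)^2]\le\frac{\sum_{z=-1}^{n}(\psi(z+1)-\psi(z))^2}{\Psi\cos\alpha_n}=2(e^{\kappa_n}-1)\le3\kappa_n .$$
Chebyshev's inequality gives $\mathbb P(\Xi>\tau)\le3\kappa_n\ell/\tau^2$. On the complementary event,
$$\mathbb P(s\in\mathcal L,\ \Xi\le\tau)\le\frac1N\sum_Y|\mathcal L(Y)|\,\omega^{\otimes\ell}(Y)\,e^{\kappa_n\ell+\tau}\le\frac JN\,e^{\kappa_n\ell+\tau}.\qquad∎$$

## Appendix D. Proof of Theorem 2

**A family of separable rewards.** Let $L:=3R^2$. Given $S^\star$, a set $V\subseteq[m]$, and a sequence $\Gamma:\mathbb Z\to\{0,\dots,D\}$, define
$$u(S):=|S\cap V|,\qquad \gamma(u):=\frac1L\sum_{k=u}^{u+L-1}\Gamma(k),$$
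$$y(S):=\Big\lfloor\Big(1+\frac1{2R}\Big)\Big(|S\cap S^\star|+\gamma(u(S))\Big)\Big\rfloor. \tag{9}$$
A swap changes $u$ by at most one, and so it changes $\gamma$ by at most $1/(3R)$. Since $(1+\frac1{2R})(1-\frac1{3R})\ge1$, the function $y$ is $1$-separable. It satisfies (1) for every $S$, so its values lie in $\{0,\dots,R\}$. When $\gamma(u(S))$ is an integer, $y(S)=|S\cap S^\star|+\gamma(u(S))$.

**The random instance.** We may assume that $\ell\ge1$. Note that $\ell=O(R^2\ln m)$. Set
$$\beta:=\frac1{\ell L\ln m},\qquad W:=\Big\lceil\frac{2\ln m}\beta\Big\rceil,\qquad B:=(\ell^2W\ln m)^2 .$$
Fix a set $S_0$ of $K-1$ arms, and draw the following independently.

- An arm $s$ is uniform in $[m]\setminus S_0$, and $S^\star:=S_0\cup\{s\}$.
- The set $V$ is a uniform subset of $[m]$.
- Each integer is a *cut* with probability $\beta$.
- Each integer has a *label* drawn from $\nu_{D+1}$.

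A *cell* is an interval $[c,c')$ between consecutive cuts. It takes the label of $c$, and $\Gamma(k)$ is the label of the cell containing $k$. The reward is $Cy$, with $y$ given by (9). The *window* of a test $S$ is $[u(S),u(S)+L)$, and the test *meets* the cells that intersect its window. A cell is *new* if no earlier test met it.

It suffices to bound the success probability of a deterministic oracle on this random instance.

**Step 1: Each test meets at most one new cell, except with probability $5/\ln m$.**

Condition on $s$ and $V$, and expose the cut indicators one at a time. After a test is issued, expose its window and scan outward until both ends of every cell it meets are found. Then expose the labels of those cells. The exposed data determine the next test. The unexposed indicators remain independent $\mathsf{Bern}(\beta)$ variables, and every exposed cut bounds a cell that has been met.

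Consider two bad events:

1. When some test is issued, its window contains an unexposed cut.
2. When one of the first $2\ell$ exposed cuts is found, an unexposed cut lies within distance $L$ of it.

Their total probability is at most $\ell L\beta+2\ell\cdot2L\beta=5/\ln m$.

Suppose that neither occurs, and argue by induction on the tests. Each earlier test met at most one new cell, so at most $2\ell$ cuts have been exposed. Any two of them are more than $L$ apart. The current window contains only previously exposed cuts, and hence at most one cut. It therefore meets either one cell or two cells sharing that cut. In the latter case, one of the two has been met before.

**Step 2: Tests that meet a common cell differ in at most $\ell^2B$ arms, except with probability $o(1)$.**

Let $\mathcal E$ be the event that every $W$ consecutive integers in $[-W,m+L]$ include a cut. Its complement has probability at most $(m+L+2)e^{-\beta W}=o(1)$.

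Define the *view* of a test at position $u$ as the sequence of cut indicators and labels at $u-W,\dots,u+L-1$. On $\mathcal E$, the outcome is determined by the test, its view and $s$. Moreover, two tests that meet a common cell have positions at most $2W$ apart, because $L\le W$.

Consider the experiment in which outcomes are always computed from views, with an arbitrary default if a required cut is absent. It agrees with the true experiment on $\mathcal E$. It is enough to show that, in this experiment, tests whose positions are within $2W$ differ in at most $\ell^2B$ arms with high probability.

A *comparison* of two tests returns $u(S)-u(S')$ if this is at most $2W$ in absolute value, and returns "far" otherwise. A new view can be generated by comparing its test with all earlier tests, copying the overlapping entries, and drawing the remaining entries afresh. This has the correct law for every $V$, since the entries are i.i.d. along $\mathbb Z$. The experiment is thus a randomized procedure that accesses $V$ only through at most $\ell^2$ comparisons.

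Now answer these comparisons lazily. Maintain a set $T$ of inspected arms, initially empty.

- If $S\triangle S'$ has at most $B$ arms outside $T$, inspect their membership in $V$, add them to $T$, and answer truthfully.
- Otherwise, answer "far" without inspecting anything.

Given the lazy history, the memberships of arms outside $T$ are independent fair bits. In the second case, $u(S)-u(S')$ is therefore a shifted fair binomial with more than $B$ trials. The answer is wrong with probability at most $(4W+1)/\sqrt B$. Consequently, some lazy answer is wrong with probability at most $5/\ln m$.

If no answer is wrong, the lazy and truthful procedures coincide. Every pair of tests with positions within $2W$ then has its symmetric difference inside $T$, and $|T|\le\ell^2B$.

**Step 3: Reduction to the channel.**

Condition on $V$ and the cuts. Define an *ideal run* of the same oracle, using the same $s$ and the same labels.

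- When a test $S$ meets exactly one new cell, record for that cell the value $Y:=\text{label}+\mathbf 1\{s\in S\}$.
- If a test meets two or more new cells, halt.
- Answer each test by (9), with $\mathbf 1\{s\in S\}+\gamma(u(S))$ replaced by the average, over the positions in the window, of the recorded values of their cells.

The ideal run is a function of the recorded values, of which there are at most $\ell$. Each is a fresh $\nu_{D+1}$ variable plus a bit determined by $s$ and the earlier recorded values. After padding with channel uses that have $X_j=0$, these values satisfy the hypotheses of Lemma 3.

Let $\mathcal L$ contain the ideal run's guess for $s$, if there is one. Add to it every symmetric difference of two ideal tests that has size at most $\ell^2B$. Then
$$|\mathcal L|\le J:=1+\ell^4B=O(R^{24}\ln^{16}m).$$

Suppose that the true run satisfies the conclusions of Steps 1 and 2 and finds $S^\star$. We claim that $s\in\mathcal L$. This is immediate if the two runs coincide. By Step 1, the ideal run cannot halt early while they agree. So, otherwise, consider the first test $S$ on which their answers differ. Some cell met by $S$ was first met by an earlier test $S'$ with $s\in S\triangle S'$. Both tests occur in both runs, and Step 2 gives $|S\triangle S'|\le\ell^2B$. Hence $s\in\mathcal L$.

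Apply Lemma 3 with $N=m-K+1$ and $\tau=(\ln m)^{2/3}$, and average over $V$ and the cuts. The success probability is at most
$$o(1)+\frac3{(\ln m)^{1/3}}+\frac{J\,m^{1-24a-\eta+o(1)}}{m-K+1}=o(1).\qquad∎$$

## Appendix E. Proof of Theorem 3

**Part (i).** Let $k$ be the prescribed size. Keep the function $y$ of Appendix D on sets of size $k$. Redefine it as $|S\cap S^\star|$ on smaller sets and as $|S\cap S^\star|+D$ on larger sets. Separability compares only sets of equal size, so it is preserved. By (1), the new function is monotone. The oracle receives the same answers as before, so the bound of Appendix D applies.

**Part (ii).** Write $\nu:=\nu_{D+1}$ and $v:=\lfloor m^{1/4}\rfloor$. Let $b=O(m^{-1/8})$ be the largest point mass of $\mathsf{Bin}(v,p)$. By matching quantiles, choose a nondecreasing $\Gamma:\mathbb Z\to\{0,\dots,D\}$ such that the law $\tilde\nu$ of $\Gamma(\mathsf{Bin}(v,p))$ satisfies $|\tilde\nu(z)-\nu(z)|\le2b$ for every $z$. Since $\min\nu$ is at least a constant multiple of $R^{-3}$, we have $\min\tilde\nu=m^{-o(1)}$.

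Draw $S^\star$ as in Appendix D, and independently draw a uniform $v$-element set $V$. The function (9) is now monotone. We have $\gamma(u)\ne\Gamma(u)$ for at most $DL$ values of $u$. Thus, except with probability $\ell DLb=o(1)$, the outcomes are
$$|A_j\cap S^\star|+Z_j,\qquad Z_j:=\Gamma(|A_j\cap V|).$$

Let $P_{\mathbf A}$ be the law of $(Z_1,\dots,Z_\ell)$ given the test matrix. It does not depend on $s$. With $V'$ an independent copy of $V$, independence of the rows gives
$$1+\mathbb E\,\chi^2\big(P_{\mathbf A}\,\|\,\tilde\nu^{\otimes\ell}\big)=\mathbb E_{V,V'}\Big[\Big(\sum_z\frac{\mathbb P\big(\Gamma(|A_1\cap V|)=\Gamma(|A_1\cap V'|)=z\,\big|\,V,V'\big)}{\tilde\nu(z)}\Big)^{\ell}\Big].$$

Suppose that $|V\cap V'|=k$. Resampling the $k$ shared entries in the second count makes the two counts independent, in which case the inner sum equals one. The resampling changes the count by at most $k$, and so it changes the value of $\Gamma$ with probability at most $2kDb$. The inner sum is therefore at most $1+2kDb/\min\tilde\nu$, which is at most $1+k/\ell$ for large $m$. Since $\mathbb P(|V\cap V'|\ge k)\le(v^2/m)^k$,
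$$\mathbb E\,\chi^2\big(P_{\mathbf A}\,\|\,\tilde\nu^{\otimes\ell}\big)\le\sum_{k\ge1}\Big(\frac{ev^2}m\Big)^k=o(1).$$
Furthermore, $\tilde\nu^{\otimes\ell}$ is within $\ell(D+1)b=o(1)$ of $\nu^{\otimes\ell}$ in total variation.

Replacing the $Z_j$ by independent $\nu$ variables thus changes the success probability of any decoder by $o(1)$. Applying Lemma 3 conditionally on $\mathbf A$, with $J=1$ and $\tau=(\ln m)^{2/3}$, completes the proof. ∎
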